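# Finite auxiliary alphabets in the Gaussian lossy Gray-Wyner network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gray-Wyner network for a nondegenerate pair of correlated Gaussian sources with equal variances and equal mean-squared error targets. Sula and Gastpar showed that a Gaussian auxiliary random variable attains the least common rate $\mathrm R$ for a given private sum-rate. We determine how closely an auxiliary with only $N$ values can approach $\mathrm R$. Whenever $\mathrm R$ and the private sum-rate are positive, the loss has exact order $\sqrt N\,r^{2N}$. Here $r<1$ is an explicit function of the smaller of $\mathrm R$ and Wyner's common information. The lower bound makes no assumption on the conditional laws of the sources. Its main ingredient is a sharp-order bound on the Hellinger distance between a bivariate Gaussian density and any density of rank $N$.

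**Index Terms:** Gray-Wyner network, cardinality bounds, common information, low-rank approximation.

## I. Introduction

The network of Gray and Wyner [1] is among the oldest models of multiterminal source coding. One encoder describes a pair $(X,Y)$ to two receivers, using one message that both see and one further message for each. The rate-distortion region is a union over an auxiliary random variable $W$.

For Gaussian sources and mean-squared error, Sula and Gastpar [2] proved that a Gaussian $W$ gives the best trade-off between the common rate and the private sum-rate. Earlier work [3], [4] had treated the Pangloss plane, where the three rates add up to the joint rate-distortion function. Yu [5] later found the entire region, and Zhou and Yu [6] its second-order asymptotics.

In this work, we ask how much simpler than Gaussian the auxiliary can be. The proof in [2] passes through a problem in which only the covariance of $(X,Y)$ is prescribed, and there four values of $W$ suffice. We prescribe the source law itself. The question matters because the alphabet of $W$ is that of the common codebook. Structured codes use a discrete $W$ [7], and a countable $W$ of finite entropy can make $X$ and $Y$ exactly conditionally independent [8]. To our knowledge, the loss caused by an $N$-valued $W$ has not been determined.

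The contributions of this paper, all for the symmetric setting of [2], are the following.

- When the common rate and the private sum-rate are positive, we find the loss up to a constant factor. Its exponent decreases with the common rate until that rate reaches Wyner's common information, and is constant from then on.
- When the private sum-rate is zero and the common rate exceeds Wyner's common information, the loss is $e^{-\Theta(\sqrt N)}$.
- We find, up to a constant factor, the least value of $I(X;Y|W)$ over $N$-valued $W$.

The closest techniques come from the approximation of a Gaussian by finitely many translates of a narrower Gaussian. Wu and Verdú [9] obtained exponential convergence by Gauss quadrature. Ma, Wu and Yang [10] proved exponential lower bounds from the rank deficiency of moment matrices. We borrow both devices. In our problem, however, the conditional laws are arbitrary. On the Pangloss plane the converse forces them only to be nearly product laws, so we need a bound that uses nothing but rank.

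## II. The Gray-Wyner Network

Let $(X,Y)$ be jointly Gaussian with density $p$, zero means, unit variances and correlation $0<\rho<1$. Other equal variances and negative correlations reduce to this case by scaling and a change of sign.

By [1, Theorem 8], the least common rate for private sum-rate $\alpha\ge0$ and distortion $\Delta>0$ is $\mathrm R_{\Delta,\alpha}=\inf I(X,Y;W)$. The infimum is over all $p(w,\hat x,\hat y|x,y)$ such that
$$
I(X;\hat X|W)+I(Y;\hat Y|W)\le\alpha,\qquad \mathbb E(X-\hat X)^2\le\Delta,\qquad \mathbb E(Y-\hat Y)^2\le\Delta. \tag{1}
$$
Put $\theta=\Delta e^\alpha$. We assume $\theta<1$, since otherwise a constant $W$ is optimal. Then [2, Theorem 1] states that
$$
\mathrm R_{\Delta,\alpha}=\begin{cases}\frac12\log\frac{1+\rho}{2\theta-1+\rho},&1-\rho\le\theta<1,\\[1mm] \frac12\log\frac{1-\rho^2}{\theta^2},&\theta\le1-\rho.\end{cases} \tag{2}
$$
The second branch lies on the Pangloss plane. The branches meet at Wyner's common information $C_\rho=\frac12\log\frac{1+\rho}{1-\rho}$.

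### A. Notation

Logarithms are natural, and $\phi_v$ is the density of $\mathcal N(0,v)$. We put $S=(X+Y)/\sqrt2$ and $U=(X-Y)/\sqrt2$. These are independent, with variances $1+\rho$ and $1-\rho$.

We write $A\lesssim B$ if $A\le cB$ for a constant $c$ that depends only on the fixed parameters, such as $\rho,\Delta,\alpha$. It never depends on $N$ or on $W$. If also $B\lesssim A$, we write $A\asymp B$.

For densities $p,q$, let $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $\chi^2(q\|p)=\int(q-p)^2/p$. We use $d_H^2(p,q)\le D(p\|q)$ and
$$
|\mathbb E_q\Phi-\mathbb E_p\Phi|^2\le\chi^2(q\|p)\,\mathbb E_p\Phi^2. \tag{3}
$$

## III. The Gaussian Lossy Gray-Wyner Network with a Finite Auxiliary

**Definition 1.** $\mathrm R^{(N)}_{\Delta,\alpha}$ is the infimum of $I(X,Y;W)$ subject to (1) when $W$ takes at most $N$ values. The reconstructions are unrestricted, and $\inf\emptyset=\infty$.

For $z>1$, define
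$$
r(z)=\frac{\sqrt{2z-1}-1}{\sqrt{2z-1}+1}.
$$

**Theorem 1.** Let $0<\rho<1$ and $\theta=\Delta e^\alpha<1$.

(a) Suppose that $\alpha>0$ or $\theta\ge1-\rho$. Then, for all large $N$,
$$
\mathrm R^{(N)}_{\Delta,\alpha}-\mathrm R_{\Delta,\alpha}\asymp\sqrt N\,r^{2N},\qquad r=r\big(e^{2\min\{\mathrm R_{\Delta,\alpha},\,C_\rho\}}\big).
$$
The lower bound holds for every $N\ge1$.

(b) In the remaining case, $\alpha=0$ and $\Delta<1-\rho$, the difference is $e^{-\Theta(\sqrt N)}$.

The proof is given in Section IV. It rests on the following result.

**Theorem 2.** Let $0<\rho<1$ and $r=r\big(\frac{1+\rho}{1-\rho}\big)$. Let $q(x,y)=\sum_{w=1}^NA_w(x)B_w(y)$ be a probability density, where $A_w,B_w$ are integrable functions of any sign. Then
$$
d_H^2(p,q)\gtrsim\sqrt N\,r^{2N}. \tag{4}
$$
For large $N$, a mixture of $N$ product Gaussians attains this order, and
$$
\inf_{|\mathcal W|\le N}I(X;Y|W)\asymp\sqrt N\,r^{2N}.
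$$

*Proof.* See Appendix A. ∎

**Remark 1.** In case (a), the smallest alphabet that comes within $\epsilon$ of (2) has size
$$
\frac{\log(1/\epsilon)+\frac12\log\log(1/\epsilon)}{2\log(1/r)}+O(1),\qquad\epsilon\to0.
$$

The table illustrates Theorem 1(a) for $\rho=0.5$ and $\alpha>0$.

| $\Delta e^\alpha$ | 0.9 | 0.75 | 0.6 | 0.5 | 0.25 |
|---|---|---|---|---|---|
| $\mathrm R_{\Delta,\alpha}$ | 0.072 | 0.203 | 0.381 | 0.549 | 1.242 |
| $r$ | 0.067 | 0.172 | 0.289 | 0.382 | 0.382 |

## IV. Proof of Theorem 1

Throughout, we abbreviate $\mathrm R=\mathrm R_{\Delta,\alpha}$.

### A. Preliminary Results for the Proof of Theorem 1

We need two auxiliary results. The first is a sharp-order form of the approximation bounds in [9], [10].

**Lemma 3.** Let $0<d<V$ and $r=r(V/d)$. Consider mixtures $q=\sum_{j=1}^N\pi_j\phi_d(\cdot-m_j)$.

(a) Every such mixture satisfies $d_H^2(\phi_V,q)\gtrsim\sqrt N\,r^{2N}$.

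(b) For all large $N$, there is one with $m_j^2\lesssim N$ and
$$
\chi^2(q\|\phi_V)+D(\phi_V\|q)\lesssim\sqrt N\,r^{2N}.
$$
Its weights and centers are continuous in $d$. The constants and the threshold on $N$ are uniform for $d$ in compact subsets of $(0,V)$.

*Proof.* For (a), let $Z$ have density $\phi_V$ or $q$, and let $Z'\sim\mathcal N(0,d)$ be independent of $Z$. Consider the pair $(Z+Z',Z-Z')/\sqrt2$. Under $\phi_V$ it is Gaussian with correlation $(V-d)/(V+d)$. Under $q$ it is a mixture of $N$ product laws. The Hellinger distance is unchanged, so (4) applies. Part (b) is proved in Appendix B. ∎

The second result is a stable form of the hypercontractive inequality behind the converse in [2]. Stability results of this kind are known in functional form; see, e.g., [11]. We derive the entropic form that we need from [12].

Fix $0<\lambda<1$. Let $G_m$ be the Gaussian density with mean $(m,m)$, unit variances and correlation $\lambda$. If $(X',Y')$ has a bounded density $P$ with finite second moments, define
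$$
\begin{aligned}
\delta(P)={}&\frac{h(X')+h(Y')-\log2\pi e}{1+\lambda}-h(X',Y')+\frac12\log\big((2\pi e)^2(1-\lambda^2)\big)\\
&+\frac{\lambda\,[\mathbb E(X'-Y')^2-2(1-\lambda)]}{2(1-\lambda^2)}.
\end{aligned} \tag{5}
$$

**Lemma 4.** We have $\delta(P)\gtrsim\min_m d_H^2(P,G_m)$, with a constant that depends only on $\lambda$.

*Proof.* See Appendix C. ∎

### B. Lower Bound

Let $W$ take at most $N$ values, with probabilities $\pi_w>0$, and let (1) hold. Since $h(X|W,\hat X)\le\frac12\log2\pi e\Delta$, and likewise for $Y$,
$$
h(X|W)+h(Y|W)\le\log2\pi e\theta. \tag{6}
$$

First, suppose that $\theta\le1-\rho$. Then
$$
\begin{align}
I(X,Y;W)-\mathrm R&=\log2\pi e\theta-h(X|W)-h(Y|W)+I(X;Y|W)\tag{7}\\
&\ge I(X;Y|W)\tag{8}\\
&\ge D\Big(p\,\Big\|\sum_w\pi_w\,p_{X|w}\,p_{Y|w}\Big)\tag{9}\\
&\gtrsim\sqrt N\,r^{2N},\tag{10}
\end{align}
$$
where (7) follows from (2); (8) follows from (6); (9) follows from the joint convexity of the divergence; and (10) follows from (4), because $\mathrm R\ge C_\rho$.

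The other case is $\theta>1-\rho$. Choose $\lambda$ so that $\theta(1-\lambda)=1-\rho$. Put $d=\theta(1+\lambda)=2\theta-1+\rho$, so that $e^{2\mathrm R}=(1+\rho)/d$ and $\mathrm R<C_\rho$.

Let $P_w$ be the density of $(X,Y)/\sqrt\theta$ given $W=w$. It is dominated by a multiple of a Gaussian density, so Lemma 4 applies. For suitable $m_w$,
$$
\begin{align}
I(X,Y;W)-\mathrm R&=\tfrac12\log\big((2\pi e)^2d(1-\rho)\big)-h(X,Y|W)\notag\\
&\ge\sum_w\pi_w\delta(P_w)\tag{11}\\
&\gtrsim\sum_w\pi_w\,d_H^2(P_w,G_{m_w})\tag{12}\\
&\ge d_H^2\Big(\phi_{1+\rho},\sum_w\pi_w\phi_d(\cdot-\sqrt{2\theta}\,m_w)\Big)\tag{13}\\
&\gtrsim\sqrt N\,r^{2N}.\tag{14}
\end{align}
$$
To obtain (11), average (5) over $w$. The first term has a nonpositive average by (6), and the last term has average zero because $\mathbb E(X-Y)^2=2\theta(1-\lambda)$. Moreover, (12) follows from Lemma 4; (13) follows from joint convexity and data processing, by passing to $S$; and (14) follows from Lemma 3(a).

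### C. Upper Bound

*1) Describing one Gaussian variable.* Let $Z\sim\mathcal N(0,V)$ and $0<d<V$. For $|t-d|\le1/N$, let $q_t$ be the mixture of Lemma 3(b) with component variance $t$. In this range $r(V/t)^{2N}\lesssim r(V/d)^{2N}$. Generate $W$ from $Z$ according to
$$
\Pr(W=j\,|\,Z=z)=\pi_j\phi_t(z-m_j)/q_t(z), \tag{15}
$$
and put $e(t)=\mathbb E(Z-m_W)^2$.

If $Z$ had density $q_t$, this expectation would equal $t$. The conditional expectation of $(Z-m_W)^2$ given $Z=z$ is $O(z^2+N)$. Hence (3) gives $e(t)=t+o(1/N)$, uniformly in $t$. Replacing the law of $W$ by $\pi$ in the mutual information gives
$$
I(Z;W)\le\mathbb E\log\frac{\phi_t(Z-m_W)}{q_t(Z)}=\frac12\log\frac Vt+\frac12-\frac{e(t)}{2t}+D(\phi_V\|q_t). \tag{16}
$$
The function $e$ is continuous, so for large $N$ we can choose $t$ with $e(t)=d$. Since $\log(d/t)+1-d/t\le0$, we obtain
$$
\mathbb E(Z-m_W)^2=d,\qquad I(Z;W)\le\tfrac12\log(V/d)+O\big(\sqrt N\,r(V/d)^{2N}\big). \tag{17}
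$$

*2) The case $\theta\ge1-\rho$.* Apply (17) to $Z=S$ with $d=2\theta-1+\rho$. Then
$$
I(X,Y;W)=I(S;W)\le\mathrm R+O(\sqrt N\,r^{2N}).
$$
Since $U$ is independent of $(S,W)$, both $X-m_W/\sqrt2$ and $Y-m_W/\sqrt2$ have second moment $(d+1-\rho)/2=\theta$. The usual Gaussian test channel, applied to each residual, attains distortion $\Delta$ at conditional rate at most $\frac12\log(\theta/\Delta)=\alpha/2$. Thus (1) holds.

*3) The case $\theta<1-\rho$, $\alpha>0$.* Here the common rate must be raised above $C_\rho$ while the sources stay almost conditionally independent. Splitting every component of the mixture would multiply the alphabet size. We show that a fixed number $M$ of extra symbols is enough.

Put $d=1-\rho$. Take the mixture of Lemma 3(b) with $V=1+\rho$ and $N-M$ components, and let $\mu_j=m_j/\sqrt2$. For $|t-\Delta|\le1/N$, put $v=d-t$. For large $N$, $v$ is bounded away from zero. Define a law $Q$ as follows.

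- Draw $J\sim\pi$.
- Given $J$, draw $\hat X,\hat Y$ independently from $\mathcal N(\mu_J,v)$.
- Obtain $X,Y$ by adding independent $\mathcal N(0,t)$ noises to $\hat X,\hat Y$.

Under $Q$, the pair $(X,Y)$ has density
$$
q(x,y)=\sum_j\pi_j\phi_d(x-\mu_j)\phi_d(y-\mu_j). \tag{18}
$$
Under both $p$ and $q$, the variable $U$ is $\mathcal N(0,d)$ and independent of $S$. Therefore $\chi^2(q\|p)+D(p\|q)\lesssim\sqrt N\,r^{2N}$.

Next we define $W$ under $Q$. Partition $[-L,L)$ into equal intervals $I_1,\dots,I_n$, and let $I_0$ be the complement of $[-L,L)$. For $1\le a,b\le n$, put
$$
c_{ab}=\inf\{\phi_v(y-\mu):\mu\in I_a,\ y\in I_b\}.
$$
Fix $u\in[0,1]$. If $\mu_J\in I_a$, $\hat Y\in I_b$ and $\hat X\in I_k$, with $a,b\ge1$ and $k\ge0$, set $W=(a,b,k)$ with probability $uc_{ab}/\phi_v(\hat Y-\mu_J)$. In every other case set $W=J$. This uses $M=n^2(n+1)$ extra symbols.

On $\{W=(a,b,k)\}$, the joint density of $(\hat X,\hat Y)$ is
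$$
uc_{ab}\,1_{I_b}(\hat y)\cdot1_{I_k}(\hat x)\sum_{j:\mu_j\in I_a}\pi_j\phi_v(\hat x-\mu_j).
$$
On $\{W=j\}$, it is $\pi_j\phi_v(\hat x-\mu_j)$ times a function of $\hat y$. Both expressions factorize. Hence, under $Q$, the pairs $(X,\hat X)$ and $(Y,\hat Y)$ are independent given $W$.

Now let $(X,Y)$ have the true density $p$, and generate all other variables from their conditional law under $Q$. Unsubscripted expectations and mutual informations refer to this law. We choose $t$, then $L$ and $n$, and finally $u$.

The index $J$ is generated from $S$ as in (15), with component variance $d$. Thus $\mathbb E(X-\mu_J)^2=d+o(1/N)$, and Gaussian conditioning gives
$$
\mathbb E(X-\hat X)^2=\frac{tv}d+\frac{t^2}{d^2}\,\mathbb E(X-\mu_J)^2=t+o(1/N).
$$
This expression is continuous in $t$, does not depend on $u$, and is the same for $Y$. We choose $t$ so that both distortions equal $\Delta$.

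By conditional independence, the channel from the sources factorizes as $Q(w|x,y)Q(\hat x|x,w)Q(\hat y|y,w)$. We bound the three mutual informations using the reference laws $Q(w)$, $Q(\hat x|w)$ and $Q(\hat y|w)$. For every $u$, this gives
$$
\begin{align}
&I(X,Y;W)+I(X;\hat X|W)+I(Y;\hat Y|W)\notag\\
&\quad\le\mathbb E\log\frac{\phi_t(X-\hat X)\phi_t(Y-\hat Y)}{q(X,Y)}\notag\\
&\quad=h(X,Y)-\log2\pi t-\Delta/t+D(p\|q)\notag\\
&\quad\le\mathrm R+\alpha+D(p\|q).\tag{19}
\end{align}
$$
It remains to find $u$ such that $I(X,Y;W)=\mathrm R+D(p\|q)$. For that $u$, (19) implies the rate constraint in (1), and the upper bound follows.

Since $W$ is finite, $I(X,Y;W)$ is continuous in $u$. At $u=0$ it is at most $C_\rho+o(1)$ by (16), and $C_\rho<\mathrm R$.

Consider $u=1$. Let $\mathcal E$ be the event that $W=(a,b,k)$ with $k\ge1$. On $\mathcal E$, let $\tilde X,\tilde Y$ be the midpoints of $I_k,I_b$. Off $\mathcal E$, let them be zero. By (3) and Jensen's inequality, $\mu_J,\hat X,\hat Y$ have bounded fourth moments under $Q$. Also $c_{ab}/\phi_v(y-\mu)\ge e^{-8L^2/(nv)}$ for $\mu\in I_a$ and $y\in I_b$. Hence
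$$
Q(\mathcal E^c)\lesssim L^{-2}+L^2/n,\qquad \mathbb E_Q(\hat X-\tilde X)^2\lesssim(L/n)^2+Q(\mathcal E^c)^{1/2},
$$
and the same holds for $\hat Y-\tilde Y$.

Because $\alpha>0$, we have $\theta>\Delta$. We can therefore fix $L$ and then $n$, independently of $N$, so that both errors are at most $(\theta-\Delta)/2$. Adding the noise of variance $t$ and using (3), we get
$$
\mathbb E(X-\tilde X)^2,\ \mathbb E(Y-\tilde Y)^2\le(\theta+\Delta)/2+o(1).
$$
Since $\tilde X,\tilde Y$ are functions of $W$, it follows that
$$
I(X,Y;W)\ge h(X,Y)-h(X|W)-h(Y|W)\ge\mathrm R+\log\frac{2\theta}{\theta+\Delta}-o(1).
$$
The intermediate value theorem now supplies $u$. This completes the proof of part (a).

### D. Zero Private Rate

Let $\alpha=0$, $\Delta<1-\rho$ and $n=\lfloor\sqrt N\rfloor$. Put $r_1=r((1+\rho)/\Delta)$ and $r_2=r((1-\rho)/\Delta)$.

For the upper bound, apply (17) separately to $S$ and $U$, with $n$ symbols each and $d=\Delta$. Reconstruct by conditional means. The two errors are independent and centered, so (1) holds. The common rate is at most $\mathrm R+O(\sqrt n\,r_1^{2n})$.

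For the lower bound, (1) makes $\hat X$ independent of $X$ given $W$. Thus $\mathbb E\operatorname{Var}(X|W)\le\Delta$, and likewise for $Y$. Let $q$ be the mixture, with weights $\pi_w$, of Gaussians of covariance $\Delta I$ centered at the conditional means. Joint convexity gives
$$
D(p\|q)\le\log2\pi e\Delta-h(X,Y|W)=I(X,Y;W)-\mathrm R.
$$
Apply the transformation from the proof of Lemma 3(a) to both $S$ and $U$. Then $p$ becomes a product $p_1(x_1,y_1)p_2(x_2,y_2)$ of bivariate Gaussians, and $q$ becomes a sum of at most $N$ terms $A_w(x_1,x_2)B_w(y_1,y_2)$. We use the notation of Appendix A for each factor $p_i$.

The span of $\psi_j(x_1)\psi_k(x_2)$, $0\le j,k\le n$, has dimension greater than $N$. Choose a unit vector $f$ in it such that $g=f\,\Omega_1(x_1)\Omega_2(x_2)$ is orthogonal to every $A_w$. Put $F=g(x_1,x_2)g(y_1,y_2)$. Then $\mathbb E_qF=0$, while (23) and (22) give
$$
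\mathbb E_pF\gtrsim(r_1r_2)^n,\qquad\|F\|_\infty\lesssim(r_1r_2)^{-n}.
$$
By Pinsker's inequality, $D(p\|q)\gtrsim(r_1r_2)^{4n}$. This proves part (b). ∎

## V. Conclusion and Discussion

In the symmetric Gaussian Gray-Wyner problem with a positive common rate, no finite auxiliary attains the optimum of [2]. Outside the zero-private-rate case of Theorem 1(b), the best $N$-valued auxiliary misses it by order $\sqrt N\,r^{2N}$. The lower bound concerns the single-letter expression of Definition 1, not arbitrary block codes. We have not determined the leading constant in Theorem 1(a) or the constant in the exponent of Theorem 1(b). Unequal distortions and vector sources are also left open.

## Appendix A: Proof of Theorem 2

### A. Hermite functions

Let $\psi_j$ be the orthonormal Hermite functions, so that $\psi_j$ is a polynomial of degree $j$ times $e^{-x^2/2}$. We use the following classical facts (see, e.g., [13]):
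$$
|\psi_j|\le1,\qquad\psi_j''=(x^2-2j-1)\psi_j,\qquad\psi_j'=\sqrt{j/2}\,\psi_{j-1}-\sqrt{(j+1)/2}\,\psi_{j+1}.
$$
Mehler's formula states that, for complex $|\zeta|<1$,
$$
M_\zeta(x,y):=\sum_j\zeta^j\psi_j(x)\psi_j(y)=\frac{\exp\left(-\frac{1-\zeta}{1+\zeta}\frac{(x+y)^2}4-\frac{1+\zeta}{1-\zeta}\frac{(x-y)^2}4\right)}{\sqrt{\pi(1-\zeta^2)}}. \tag{20}
$$

Put $a_j=\sqrt{(j+2)/(j+1)}$. We first show that
$$
\eta_j:=\psi_j-a_j\psi_{j+2}=\sqrt{2/(j+1)}\,\psi_{j+1}'\quad\text{satisfies}\quad\|\eta_j\|_\infty\lesssim(j+1)^{-1/4}. \tag{21}
$$
We use Sonin's argument. For $n\ge1$, the function $E=\psi_n'^2+(2n+1-x^2)\psi_n^2$ has derivative $-2x\psi_n^2$. Hence $\psi_n'^2\le E(0)$ for $x^2\le2n+1$.

For $x>\sqrt{2n+1}$, the product $\psi_n\psi_n'$ increases to zero. It is therefore nonpositive, and $\psi_n'^2$ decreases. Negative $x$ are handled by symmetry.

Finally, $\psi_{2k}(0)^2=\pi^{-1/2}\binom{2k}k4^{-k}$ and $\psi_n'(0)^2=2n\,\psi_{n-1}(0)^2$. These give $E(0)\lesssim\sqrt n$, which proves (21).

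Next, fix $0<r<1$, and put $s=\frac{1+r}{1-r}$ and $\Omega(x)=e^{x^2/(2s)}$. We claim that
$$
\|\psi_j\Omega\|_\infty\lesssim r^{-j/2}(j+1)^{-1/4}. \tag{22}
$$
For $\zeta=re^{it}$ with $|t|\le\pi$, there is $c>0$ such that
$$
\operatorname{Re}\frac{1-\zeta}{1+\zeta}=\frac{1-r^2}{|1+\zeta|^2}\ge\frac1s+ct^2.
$$
Cauchy's formula applied to $M_\zeta(x,x)$ then yields
$$
r^j\psi_j(x)^2e^{x^2/s}\lesssim\int_{-\pi}^\pi e^{-ct^2x^2}dt\lesssim\frac1{1+|x|}.
$$
This proves (22) for $x^2\ge\frac s2j\log\frac1r$. For smaller $|x|$, the left side is at most $r^{j/2}$, because $|\psi_j|\le1$.

### B. The lower bound

For the $r$ of Theorem 2, we have $\frac{s^2+1}2=\frac{1+\rho}{1-\rho}$. After scaling both coordinates by the same factor, we may thus assume that
$$
p(x,y)\propto\exp\Big(-\frac{(x+y)^2}{2s}-\Big(s+\frac1s\Big)\frac{(x-y)^2}4\Big).
$$
By (20), for some $\kappa>0$,
$$
p(x,y)\Omega(x)\Omega(y)=\kappa M_r(x,y),\qquad p(x,y)\Omega(x)^2\Omega(y)^2\propto e^{-(s-1/s)(x-y)^2/4}. \tag{23}
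$$

The functions $\psi_j\Omega$ are bounded. By counting dimensions, there is $f=\sum_{j=0}^Nf_j\psi_j$ with $\sum_jf_j^2=1$ and $\int f\Omega A_w=0$ for all $w$. Put $f_j=0$ for $j>N$. For $0\le j\le N$, define the test function
$$
F_j(x,y)=f(x)\Omega(x)\,\eta_j(y)\Omega(y).
$$
Then $\mathbb E_qF_j=0$. By (23), $\mathbb E_pF_j=\kappa r^j\beta_j$, where $\beta_j=f_j-a_jr^2f_{j+2}$.

The $\beta_j$ cannot all be small. Iterating their definition gives
$$
f_j=\sum_{i\ge0}r^{2i}\,a_ja_{j+2}\cdots a_{j+2i-2}\,\beta_{j+2i},
$$
where $\beta_j=0$ for $j>N$. The product of the $a$'s is at most $\sqrt{2i+1}$. The triangle inequality in $\ell^2$ therefore shows that
$$
\sum_{j=0}^N\beta_j^2\gtrsim1. \tag{24}
$$

On the other hand, (21) and the second part of (23) give $\mathbb E_pF_j^2\lesssim(j+1)^{-1/2}$. By (22),
$$
\|f\Omega\|_\infty\lesssim r^{-N/2}N^{-1/4},\qquad\|\eta_j\Omega\|_\infty\lesssim r^{-N/2}(j+1)^{-1/4}.
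$$
Write $H=d_H(p,q)$ and $\tau=Hr^{-N}N^{-1/4}$. Since $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$,
$$
\kappa r^j|\beta_j|\le2H\sqrt{\mathbb E_pF_j^2}+H^2\|F_j\|_\infty\lesssim(j+1)^{-1/4}N^{1/4}r^N(\tau+\tau^2).
$$
Divide by $r^j$, square, and sum over $j\le N$. The sum is dominated by its last terms, so $\sum_j\beta_j^2\lesssim(\tau+\tau^2)^2$. Together with (24), this gives $\tau\gtrsim1$, which is (4).

### C. The remaining statements

The lower bound on $I(X;Y|W)$ follows from (4) and (9).

For the upper bounds, take the mixture (18) with $N$ components. It satisfies $d_H^2(p,q)\le D(p\|q)\lesssim\sqrt N\,r^{2N}$. Let $Q_{WXY}$ be the mixture together with its component index $W$. Generate $W$ from the true sources through $Q_{W|XY}$. Since $Q_{XY|W}$ is a product law,
$$
I(X;Y|W)\le D(p\,Q_{W|XY}\,\|\,Q_{WXY})=D(p\|q).\qquad∎
$$

## Appendix B: Proof of Lemma 3(b)

Let $s=\sqrt{2V/d-1}$. By scaling, assume $V=s/2$, so that $1/d=s+1/s$. Put $k=d\sqrt{s^2-1}$ and $\gamma=\phi_{1/(2d)}$. By (20),
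$$
M_{\sqrt r}(x,z)\propto\exp\big(-s(x^2+z^2)/2+\sqrt{s^2-1}\,xz\big).
$$
Comparing exponents gives, for some $\kappa>0$,
$$
\gamma(z)\,\phi_d(x-kz)=\kappa\sqrt{\phi_V(x)}\,M_{\sqrt r}(x,z). \tag{25}
$$
The integral of the left side over $z$ is $\phi_V(x)$, since $d+k^2/(2d)=V$.

We discretize this integral by the $N$-point Gauss rule for the weight $e^{-z^2/2}$. Its weights $\omega_j$ are positive, and its nodes satisfy $z_j^2\le4N$. It is exact up to degree $2N-1$ and never overestimates an even moment [13]. Put $\Lambda_j=\omega_je^{z_j^2/2}$. Then
$$
\sum_j\Lambda_j=\sum_{i\ge0}\frac1{2^ii!}\sum_j\omega_jz_j^{2i}\lesssim\sqrt N. \tag{26}
$$
Indeed, the $i$th term is at most $\sqrt{2\pi}\binom{2i}i4^{-i}\lesssim(i+1)^{-1/2}$. From $i=4N$ on, each term is at most half of the preceding one.

Let $\epsilon_n=\sum_j\Lambda_j\psi_n(z_j)-\int\psi_n$. Exactness gives $\epsilon_n=0$ for $n<2N$. Since $\int\eta_n=0$, (21) and (26) give
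$$
|\epsilon_n-a_n\epsilon_{n+2}|\lesssim N^{1/4}\quad\text{for }n\ge2N-2.
$$
As $a_n\ge1$, it follows that $|\epsilon_{2N+i}|\lesssim(i+1)N^{1/4}$.

Define $\tilde q(x)=\sum_j\Lambda_j\gamma(z_j)\phi_d(x-kz_j)$. By (25),
$$
\frac{\tilde q-\phi_V}{\sqrt{\phi_V}}=\kappa\sum_{n\ge2N}r^{n/2}\epsilon_n\psi_n. \tag{27}
$$
Termwise integration is justified because $\|\psi_n\|_1$ grows at most polynomially. The squared $L^2$ norm of (27) is $O(\sqrt N\,r^{2N})$. In particular, $\int\tilde q=1+O(N^{1/4}r^N)$. The normalized mixture $q=\tilde q/\int\tilde q$ therefore satisfies $\chi^2(q\|\phi_V)\lesssim\sqrt N\,r^{2N}$.

To bound $D(\phi_V\|q)$, we also need $q$ from below. Write $r=e^{-2a}$, so that $1/s=\tanh a$. Formula (20) with $\zeta=\sqrt r$ gives
$$
|\psi_n(x)|\lesssim r^{-n/4}e^{-x^2\tanh(a/2)/2}.
$$
Inserting this in (27), we get
$$
|\tilde q(x)/\phi_V(x)-1|\lesssim N^{1/4}\exp\Big(-aN+\frac{x^2}2\big(\tanh a-\tanh\tfrac a2\big)\Big).
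$$
Let $x_N^2=4aN(1+\xi)/\tanh a$. Since $\tanh(a/2)>\frac12\tanh a$, we can fix $\xi>0$ so that the right side is exponentially small for $|x|\le x_N$. Thus, for large $N$, $q\ge\phi_V/2$ on that interval.

Now write $D(\phi_V\|q)=\int\phi_V\,(y-1-\log y)$ with $y=q/\phi_V$. Where $y\ge1/2$, we have $y-1-\log y\le(y-1)^2$, and the contribution is at most $\chi^2(q\|\phi_V)$.

Elsewhere $|x|>x_N$. There $-\log y\lesssim x^2+N$, because $q(x)\ge\min_j\phi_d(x-kz_j)$. This part contributes at most a constant times
$$
\int_{|x|>x_N}(x^2+N)\phi_V(x)\,dx\lesssim Nr^{2N(1+\xi)},
$$
which is negligible. The construction is continuous in $d$, and every constant above, including $\xi$, can be chosen locally uniformly in $d$. ∎

## Appendix C: Proof of Lemma 4

Put $\ell=1+\lambda$ and $\phi=\phi_1$. Norms and inner products are taken with respect to $\phi$. Let $O_t$ be the Ornstein-Uhlenbeck semigroup, and let $T=O_{t_1}$ with $e^{-2t_1}=\lambda$. We use three known results.

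1. Nelson's inequality [14]: $O_t$ is a contraction from $L^k$ to $L^{1+(k-1)e^{2t}}$, and it preserves the norm of exponential functions.

2. Gross's identity [15]: let $k(t)=1+\lambda e^{2t}$ and $u_t=(O_tf/\|O_tf\|_{k(t)})^{k(t)/2}$. For smooth positive $f$ that is bounded, bounded away from zero and has bounded derivatives,
$$
\frac d{dt}\log\|O_tf\|_{k(t)}=-\frac{2(k(t)-1)}{k(t)^2}\,\Gamma(u_t),\qquad\Gamma(u):=2\|u'\|_2^2-\int u^2\log u^2\,\phi.
$$

3. Stability of the logarithmic Sobolev inequality [12, Corollary 1.2], rescaled to $\phi$: there is an absolute constant $c_0>0$ such that $\Gamma(u)\ge c_0\inf_{b,c}\|u-ce^{bx}\|_2^2$ for all $u\in H^1(\phi)$ with $\|u\|_2=1$.

### A. A stable form of Nelson's inequality

Let $e_a(x)=e^{ax-a^2}$, which has unit $L^2$ norm. We claim that if $f\ge0$ and $\|f\|_\ell=1$, then
$$
\inf_a\|Tf-e_a\|_2^2\lesssim\sigma:=-\log\|Tf\|_2. \tag{28}
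$$
Both sides are continuous in $f\in L^\ell$, so we may assume that $f$ is as in result 2 and that $\sigma>0$.

Integrating Gross's identity over $[0,t_1]$ gives a time $t$ with $\Gamma(u_t)\lesssim\sigma$. Since $u_t$ is nonnegative and has unit norm, result 3 gives $a$ with $\|u_t-e_a\|_2^2\lesssim\sigma$.

Let $k=k(t)\le2$. For $A,B\ge0$ we have $|A^{2/k}-B^{2/k}|\le2|A-B|(A+B)^{2/k-1}$. Hölder's inequality then gives
$$
\|u_t^{2/k}-e_a^{2/k}\|_k\le4\|u_t-e_a\|_2.
$$
As $e^{-\sigma}\le\|O_tf\|_k\le1$, we obtain $\|O_tf-e_a^{2/k}\|_k\lesssim\sqrt\sigma$. Applying $O_{t_1-t}$ and result 1 proves (28).

The infimum in (28) is attained, because $e_a\to0$ weakly as $|a|\to\infty$.

### B. The joint law is close to a Gaussian

Write $\delta=\delta(P)$. Let $f_1=(P_{X'}/\phi)^{1/\ell}$ and $f_2=(P_{Y'}/\phi)^{1/\ell}$, which have unit $L^\ell$ norm. Put
$$
Z=\mathbb E_{G_0}[f_1(X')f_2(Y')]=\langle Tf_1,Tf_2\rangle\le1.
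$$
Expanding the divergences shows that
$$
\delta=D(P\|G_0)-\tfrac1\ell D(P_{X'}\|\phi)-\tfrac1\ell D(P_{Y'}\|\phi)=D(P\,\|\,G_0f_1f_2/Z)+\log(1/Z). \tag{29}
$$
Both terms on the right are nonnegative. Hence $Z\ge e^{-\delta}$, $\|Tf_i\|_2\ge e^{-\delta}$, and $\|Tf_1-Tf_2\|_2^2\le2\delta$. Since $d_H^2\le2$, we may assume $\delta\le1$. By (28), there is $a$ such that $\|Tf_i-e_a\|_2^2\lesssim\delta$ for both $i$.

We can arrange $a=0$. By (5), $\delta$ is unchanged when $P$ is translated along the diagonal. Completing the square gives
$$
\sqrt{\phi(z)}\,Tf_1(z)\propto\int P_{X'}(x)^{1/\ell}\exp\Big(-\frac\lambda{1-\lambda^2}\Big(x-\frac{1+\lambda}{2\sqrt\lambda}z\Big)^2\Big)dx,
$$
and similarly for $f_2$. A diagonal translation of $P$ thus translates both functions $\sqrt\phi\,Tf_i$ by the same proportional amount. Also $\sqrt\phi\,e_a=\sqrt{\phi(\cdot-2a)}$. After such a translation, $\|Tf_i-1\|_2^2\lesssim\delta$.

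It follows that
$$
(1-\langle f_1,1\rangle)+(1-\langle f_2,1\rangle)=1-Z+\langle Tf_1-1,Tf_2-1\rangle\lesssim\delta.
$$
For $y\ge0$ we have $y^\ell-1-\ell(y-1)\gtrsim(y^{\ell/2}-1)^2$. Integrating this at $y=f_i$ gives
$$
\delta_i:=\|f_i^{\ell/2}-1\|_2^2\lesssim1-\langle f_i,1\rangle,\qquad\text{so}\qquad\delta_1+\delta_2\lesssim\delta.
$$

Now write $\sqrt{f_1f_2}-1=(\sqrt{f_1}-1)\sqrt{f_2}+(\sqrt{f_2}-1)$, and split according to whether $f_2\le2$. Then
$$
\begin{align}
\mathbb E_{G_0}(\sqrt{f_1f_2}-1)^2&\lesssim\delta_1+\delta_2+\mathbb E_{G_0}\big[(\sqrt{f_1}-1)^2f_21_{\{f_2>2\}}\big]\tag{30}\\
&\le\delta_1+\delta_2+\|(\sqrt{f_1}-1)^2\|_\ell\,\|f_21_{\{f_2>2\}}\|_\ell\tag{31}\\
&\lesssim\delta_1+\delta_2+(\delta_1\delta_2)^{1/\ell}\lesssim\delta,\tag{32}
\end{align}
$$
where (30) follows from $|\sqrt y-1|\le|y^{\ell/2}-1|$; (31) follows from Nelson's inequality; and (32) follows from $|\sqrt y-1|^\ell\le|y^{\ell/2}-1|$, from $y^\ell\lesssim(y^{\ell/2}-1)^2$ for $y>2$, and from $\ell<2$.

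Since $e^{-\delta}\le Z\le1$, (32) gives $d_H^2(G_0f_1f_2/Z,G_0)\lesssim\delta$. By (29), $d_H^2(P,G_0f_1f_2/Z)\le\delta$. The triangle inequality, followed by undoing the translation, completes the proof. ∎
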